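\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\mathsf{v}}
\newcommand{\zs}{z^{\mathrm{s}}}
\newcommand{\vs}{v^{\mathrm{s}}}
\newcommand{\up}{u^{\mathrm{p}}}
\newcommand{\op}{\mathrm{o}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{An elementary proof of the ISS-Lyapunov inequality\\
of dual MPC for qLPV systems under a Slater condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem of Mulagaleti and Bemporad for dual Model Predictive Control (MPC) of quasi-Linear Parameter Varying (qLPV) systems. For a constant reference, their Lyapunov function vanishes exactly on the optimal invariant set, and decreases by the first stage cost up to a term linear in the parameter update. The proof uses one shift and one convex combination, and needs neither tube invariance results nor sensitivity theory. The constraint qualification invoked in the original proof is weakened to a Slater condition. The resulting gain is explicit, and is uniform over compact sets of parameters that satisfy this condition. Two scalar examples show that some such uniformity is necessary, and that the stage cost cannot be replaced by the distance to the optimal set.
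\end{abstract}

\section{Introduction}
A dual MPC scheme excites the plant in order to learn it, so its prediction model changes while it runs. Mulagaleti and Bemporad \cite{MB} handle this for qLPV models by pairing a constrained estimator with a tube-based MPC (TMPC) controller of the kind developed in \cite{Villanueva,Badalamenti}. Their main result \cite[Theorem~2]{MB} concerns $\mathcal L=\mathcal C-r$, where $\mathcal C$ is the optimal TMPC cost and $r$ is the cost of the optimal robust control invariant (RCI) set. It calls $\mathcal L$ an input-to-state stability (ISS) Lyapunov function. In their proof this stands for two properties: $\mathcal L$ is positive outside the optimal RCI set, and
\begin{equation}\label{eq:iss}
\mathcal L(x_{t+1},\theta_{t+1})-\mathcal L(x_t,\theta_t)\le-\|m_0\|_Q^2+L_r\|\theta_{t+1}-\theta_t\|.
\end{equation}
Here $(x_t,\theta_t)$ is the state and parameter estimate, and $\|m_0\|_Q^2$ is the first stage cost at time $t$.

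The argument in \cite{MB} has three layers. Two propositions, resting on \cite[Corollary~4]{Villanueva}, certify invariant sets and tubes. Recursive feasibility is then shown for a frozen model and carried over to an updated one. Lastly, Lipschitz continuity of $r$ is imported from the sensitivity theory of nonlinear programs (see \cite{Fiacco} for a survey). This step assumes the Linear Independence Constraint Qualification (LICQ), which is not listed in the statement of the theorem.

\textbf{Contribution}. We prove both properties directly from the constraints. In deviation coordinates, the estimator constraints are the controller constraints with the index advanced by one. Feasibility and descent of $\mathcal C$ can therefore be read off without propagating the state. What remains is a one-sided bound on $r$, which we obtain by mixing the new optimal RCI vector with a strictly feasible vector of the old model. Such a vector exists under LICQ, and one gain $L_r$ serves any compact set of parameters on which LICQ holds. We also sharpen positivity to a quadratic lower bound. Section~\ref{sec:examples} shows that two stronger readings of \cite[Theorem~2]{MB} are false: a common gain without any uniformity in the qualification, and a decrease in the distance to the optimal set as in the usual definition \cite{Jiang}.

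The tools are not new. The shifted candidate and its cost estimate are those of \cite{Badalamenti,MB}. Mixing with a Slater point is Robinson's device for error bounds \cite{Robinson}; see \cite{Bertsekas} for related bounds on optimal values. Quadratic lower bounds of our type are common in tracking MPC, e.g., \cite{Kohler}.

\textbf{Notation}. We write $\mathbb I_n^m=\{n,\dots,m\}$, $\Delta_n$ for the unit simplex in $\R^n$, $\one$ for a vector of ones, and $\mathrm{CH}$ for the convex hull. Norms are Euclidean or spectral, and $\|m\|_Q^2=m^\top Qm$. Inequalities, maxima and absolute values act entrywise.

\section{Problem Setup}
The model of \cite{MB} is
\begin{equation}\label{eq:model}
x^+=\sum_{i=1}^{n_p}p_i(x,u)\,(A_ix+B_iu),\qquad \hat y=Cx,\qquad p(x,u)\in\Delta_{n_p}.
\end{equation}
The matrix $C$ is fixed, and $\theta$ stacks the entries of all $A_i,B_i$ with the parameters of $p$. The input set is $\mathbb U=\{u:|u|\le\epsilon^u\}$, and the output set $\mathbb Y$ is closed and convex. A fraction $\beta\in[0,1)$ of the input range is reserved for exploration, which leaves the tracking controller with
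\[
\mathcal Z:=\{(x,u): Cx\in\mathbb Y,\ u\in(1-\beta)\mathbb U\}.
\]
The design data include a template $(F,E,V_1,\dots,V_\ve)$, that is, matrices for which
\begin{equation}\label{eq:vertex}
X(z,s):=\{x:F(x-z)\le s\}=\mathrm{CH}\{z+V_js,\ j\in\mathbb I_1^\ve\}
\quad\text{whenever}\quad s\in\mathcal E:=\{s\ge0:Es\le0\}.
\end{equation}
We abbreviate
\[
G_i(\theta):=F[A_i\ \ B_i],\qquad H:=[F\ \ 0],\qquad d(\theta):=\max_i\beta|FB_i|\epsilon^u .
\]
Conditions involving $i$ or $j$ are imposed for all $i\in\mathbb I_1^{n_p}$ and $j\in\mathbb I_1^\ve$. Only estimates enter the analysis, so we omit the hats that they carry in \cite{MB}.

\section{Dual MPC}
\subsection{Configuration-constrained TMPC}
An RCI set $X(\zs,s)$ is encoded by a vector $\xi=(\zs,\vs,s,c_1,\dots,c_\ve,q)$, with vertex state--input pairs $w_j(\xi):=(\zs+V_js,\ \vs+c_j)$. We separate the constraints \cite[(19)]{MB} into a closed convex set that does not depend on $\theta$, and a function $g=(g_{ij})$ that is affine in $\xi$:
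\[
\mathcal D:=\{\xi: s\in\mathcal E,\ q\ge0,\ w_j(\xi)\in\mathcal Z\},\qquad
g_{ij}(\xi,\theta):=G_i(\theta)w_j(\xi)+d(\theta)+q-s-F\zs .
\]
The optimal RCI cost is
\begin{equation}\label{eq:rci}
r(\theta):=\min\{\ell(\xi):\ \xi\in\mathcal D,\ g(\xi,\theta)\le0\}.
\end{equation}
The reference is constant and is absorbed into $\ell$, which may be any finite, nonnegative, strongly convex function. This covers the quadratic cost \cite[(22)]{MB}. The minimizer $\xi_\op(\theta)$ defines the optimal RCI set $X_\op(\theta):=X(\zs_\op,s_\op)$.

We express the tube centers and inputs as $(z_k,v_k)=(\zs,\vs)+m_k$. Given $N\ge1$ and $\gamma\in(0,1)$, we always continue a sequence $m_0,\dots,m_N$ by
\[
m_{N+1}:=\gamma m_N,\qquad m_{N+2}:=\gamma^2m_N .
\]
The terminal constraint is then one more stage constraint, and the TMPC problem \cite[(25)]{MB} reads
\begin{subequations}\label{eq:mpc}
\begin{align}
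\mathcal C(x,\theta):=\min_{\xi,m_0,\dots,m_N}\ &\ell(\xi)+\sum_{k=0}^{N-1}\|m_k\|_Q^2+\|m_N\|_P^2\notag\\
\text{s.t.}\quad&\xi\in\mathcal D,\quad g(\xi,\theta)\le0,\label{eq:mpc:a}\\
&F(x-\zs)\le s+Hm_0,\label{eq:mpc:b}\\
&G_i(\theta)m_k\le q+Hm_{k+1},\quad k\in\mathbb I_0^N,\label{eq:mpc:c}\\
&w_j(\xi)+m_k\in\mathcal Z,\quad k\in\mathbb I_0^N.\label{eq:mpc:d}
\end{align}
\end{subequations}
As in \cite{MB}, the weights satisfy
\begin{equation}\label{eq:weights}
Q\succ0,\qquad P\succeq(1-\gamma^2)^{-1}Q.
\end{equation}
By strong convexity, \eqref{eq:rci} and \eqref{eq:mpc} have unique minimizers whenever they are feasible.

Let $(\xi,m_0,\dots,m_N)$ solve \eqref{eq:mpc} at $(x_t,\theta_t)$. By \eqref{eq:mpc:b} and \eqref{eq:vertex}, $x_t=z_0+\sum_j\lambda_jV_js$ for some $\lambda\in\Delta_\ve$. The applied input is $u_t=v_0+\sum_j\lambda_jc_j+\up_t\in\mathbb U$, with an arbitrary perturbation $\up_t\in\beta\mathbb U$. The estimator may return any
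\begin{equation}\label{eq:update}
(x_{t+1},\theta_{t+1})\in\Theta_t ,
\end{equation}
where $\Theta_t$, the set in \cite[(29)]{MB}, consists of all $(x,\theta)$ such that
\begin{subequations}\label{eq:theta}
\begin{align}
&d(\theta)\le d(\theta_t),\quad G_i(\theta)w_j(\xi)+d(\theta_t)+q\le s+F\zs,\label{eq:theta:a}\\
&F(x-\zs)\le s+Hm_1,\label{eq:theta:b}\\
&G_i(\theta)m_k\le q+Hm_{k+1},\quad k\in\mathbb I_1^{N+1}.\label{eq:theta:c}
\end{align}
\end{subequations}

\begin{remark}
The displays in \cite{MB} have $q$ in place of $s$ in \eqref{eq:mpc:b} and \eqref{eq:theta:b}. We follow the control law and the proof of Lemma~1 in that paper, which both use $s$. If $q$ is kept in both places, our two lemmas and Theorem~\ref{thm:main}(b,c) hold with the same proofs. The function $\mathcal L$ is then nonnegative and vanishes exactly on $X(\zs_\op,q_\op)$.
\end{remark}

\subsection{Recursive feasibility and stability}
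\begin{lemma}\label{lem:shift}
Let \eqref{eq:weights} hold, and let \eqref{eq:mpc} be feasible at $(x_t,\theta_t)$. Then $\Theta_t$ is nonempty. At every $(x,\theta)\in\Theta_t$, Problem \eqref{eq:mpc} is feasible and $\mathcal C(x,\theta)\le\mathcal C(x_t,\theta_t)-\|m_0\|_Q^2$.
\end{lemma}
\begin{proof}
Take the candidate $(\xi,m_1,\dots,m_{N+1})$. Its constraints \eqref{eq:mpc:a}--\eqref{eq:mpc:c} follow from \eqref{eq:theta:a}--\eqref{eq:theta:c}, line by line. The only new point in \eqref{eq:mpc:d} is $w_j(\xi)+\gamma m_N$, which lies between the points $w_j(\xi)$ and $w_j(\xi)+m_N$ of $\mathcal Z$. The candidate costs
\[
\mathcal C(x_t,\theta_t)-\|m_0\|_Q^2+m_N^\top\big(Q-(1-\gamma^2)P\big)m_N,
\]
and the last term is at most zero by \eqref{eq:weights}. Finally, $(z_1,\theta_t)\in\Theta_t$: \eqref{eq:theta:b} holds since $s\ge0$, and the only other new condition, the case $k=N+1$ of \eqref{eq:theta:c}, follows from $\gamma$ times the case $k=N$ since $\gamma q\le q$.
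\end{proof}

It remains to bound how far $r$ can drop. We say that $\theta$ has \emph{margin} $(\delta,M)$, with $\delta>0$, if the following Slater condition holds:
\begin{equation}\label{eq:margin}
\text{some }\bar\xi\in\mathcal D\text{ satisfies }g(\bar\xi,\theta)\le-\delta\one\text{ and }\ell(\bar\xi)\le M.
\end{equation}
The sublevel sets of $\ell$ are compact, so we may define
\[
K_M:=\|F\|\Big(\beta\|\epsilon^u\|+\max_{j,\ \ell(\xi)\le M}\|w_j(\xi)\|\Big).
\]

\begin{lemma}\label{lem:mix}
If $\theta$ has margin $(\delta,M)$ and \eqref{eq:rci} is feasible at $\theta'$, then $r(\theta)-r(\theta')\le (MK_M/\delta)\,\|\theta'-\theta\|$.
\end{lemma}
\begin{proof}
We may assume $r(\theta')\le r(\theta)$, so that $\xi':=\xi_\op(\theta')$ has $\ell(\xi')\le r(\theta)\le M$. Passing from $\theta'$ to $\theta$ changes each $[A_i\ \ B_i]$ by at most $\|\theta'-\theta\|$ in norm. Each entry of $G_iw_j(\xi')+d$ thus changes by at most $\eta:=K_M\|\theta'-\theta\|$, and $g(\xi',\theta)\le\eta\one$. With $\tau:=\eta/(\delta+\eta)$, the point $(1-\tau)\xi'+\tau\bar\xi\in\mathcal D$ satisfies
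\[
g\big((1-\tau)\xi'+\tau\bar\xi,\ \theta\big)\le\big((1-\tau)\eta-\tau\delta\big)\one=0 .
\]
Since $\ell$ is convex and nonnegative, $r(\theta)\le(1-\tau)r(\theta')+\tau M\le r(\theta')+M\eta/\delta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let \eqref{eq:weights} hold, let \eqref{eq:mpc} be feasible at $(x_0,\theta_0)$, and let the estimates obey \eqref{eq:update}. Then, for all perturbations $\up_t\in\beta\mathbb U$, Problem \eqref{eq:mpc} is feasible at all times, and $\mathcal L(x,\theta):=\mathcal C(x,\theta)-r(\theta)$ has the following properties.
\begin{enumerate}
\item[(a)] $\mathcal L(x,\theta)=0$ for $x\in X_\op(\theta)$, and $\mathcal L(x,\theta)\ge\alpha\dist(x,X_\op(\theta))^2$ wherever \eqref{eq:mpc} is feasible, with $\alpha>0$ independent of $(x,\theta)$.
\item[(b)] If $\theta_t$ has margin $(\delta,M)$, then \eqref{eq:iss} holds at time $t$ with $L_r=MK_M/\delta$.
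\item[(c)] If $\mathbb Y$ is given by finitely many linear inequalities and \eqref{eq:rci} satisfies LICQ at $\xi_\op(\theta)$, then $\theta$ has a margin. If every point of a compact set $\mathcal T$ has a margin, then \eqref{eq:iss} holds with one constant $L_r$ whenever $\theta_t\in\mathcal T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:shift} by induction.

(a) For $x\in X_\op(\theta)$, the point $(\xi_\op,0,\dots,0)$ is feasible and costs $r(\theta)$. For the lower bound, choose $\mu>0$ such that $Q\succeq\mu I$ and $\ell-\mu\|\cdot\|^2$ is convex, and let $(\xi,m_0,\dots,m_N)$ solve \eqref{eq:mpc}. As $\xi_\op$ minimizes $\ell$ on a convex set containing $\xi$,
\[
\mathcal L(x,\theta)\ge\|m_0\|_Q^2+\ell(\xi)-\ell(\xi_\op)\ge\mu\big(\|m_0\|^2+\|\xi-\xi_\op\|^2\big).
\]
Write $x=z_0+\sum_j\lambda_jV_js$ with $\lambda\in\Delta_\ve$, and put $\nu:=\max_j\|V_j\|$. The point $\zs_\op+\sum_j\lambda_jV_js_\op$ of $X_\op(\theta)$ is within $\|m_0\|+\|\zs-\zs_\op\|+\nu\|s-s_\op\|$ of $x$. By Cauchy--Schwarz, $\alpha=\mu/(2+\nu^2)$ works.

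(b) Add the inequalities of Lemmas~\ref{lem:shift} and~\ref{lem:mix}, the latter with $(\theta,\theta')=(\theta_t,\theta_{t+1})$.

(c) LICQ says that the gradients of the constraints active at $\xi_\op(\theta)$ are linearly independent. Some direction therefore has inner product $-1$ with each of them, and a short step along it gives a point $\bar\xi$ at which all constraints are strict. This is \eqref{eq:margin}. Next, $g(\bar\xi,\cdot)$ is continuous, so a margin $(\delta,M)$ at $\theta$ gives the margin $(\delta/2,M)$ on a neighborhood of $\theta$. Cover $\mathcal T$ by finitely many such neighborhoods, take the smallest $\delta/2$ and the largest $M$, and apply (b).
\end{proof}

This completes the proof. The next two remarks are not needed for it.

\begin{remark}\label{rem:nominal}
The input played no role above, which explains why the perturbation is irrelevant to the theorem. The control law does ensure that the uncorrected prediction is an admissible estimate. Adding \eqref{eq:mpc:c} for $k=0$ to $g_{ij}\le0$ gives $G_i(w_j+m_0)+d\le s+Fz_1$. Averaging with the weights $p_i\lambda_j$ and using $FB_i\up_t\le d$ shows that the successor in \eqref{eq:model} satisfies $x^+\in X(z_1,s)$. Hence $(x^+,\theta_t)\in\Theta_t$.
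\end{remark}

\begin{remark}
For polyhedral $\mathbb Y$ and quadratic $\ell$, the function $\mathcal L(\cdot,\theta)$ also has an upper bound in $\rho:=\dist(x,X_\op(\theta))$. Hoffman's theorem \cite{Hoffman} states that the distance to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the norm of the constraint violation. The point $(\xi_\op,0,\dots,0)$ violates only \eqref{eq:mpc:b}, by at most $\|F\|\rho$. Thus $\mathcal L(x,\theta)\le\kappa_\theta(\rho+\rho^2)$ for all feasible $x$, with a constant $\kappa_\theta$ that depends on $\theta$.
\end{remark}

\section{Examples}\label{sec:examples}
We now show that the two limitations of Theorem~\ref{thm:main} belong to the scheme itself. Consider the scalar model $x^+=ax+bu$ with $\theta=(a,b)$, $C=1$, $\mathbb U=\mathbb Y=[-1,1]$ and $\beta=0$. Let $F=[1\ \ {-1}]^\top$ and $E=[-1\ \ {-1}]$, so that $X(z,s)=[z-s_2,z+s_1]$, and let $j=1$ index the right endpoint. Take $\ell(\xi)=(1-\zs)^2+\|\xi\|^2$, which has the form \cite[(22)]{MB}, and any $N,\gamma,Q,P$ as above. The condition $g\le0$ becomes
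\begin{equation}\label{eq:scalar}
\zs-s_2+q_2\ \le\ [a\ \ b]\,w_j(\xi)\ \le\ \zs+s_1-q_1,\qquad j=1,2 .
\end{equation}
For $0<\varepsilon<1/2$, the table lists three solutions of \eqref{eq:rci}, all with $s_1=0$ and $q=0$.
\begin{center}\small
\begin{tabular}{@{}lllll@{}}
\toprule
$\theta$&$(\zs,\vs,s_2,c_1,c_2)$&$X_\op(\theta)$&Active in \eqref{eq:scalar}&Half-space\\
\midrule
$(1-\varepsilon,0)$&$(1,0,1,0,0)/3$&$[0,1/3]$&lower, $j=2$&$s_2\ge\zs$\\
$(1-\varepsilon,\varepsilon)$&$(3,1,1,0,1)/7$&$[2/7,3/7]$&lower, $j=2$&$\vs+s_2+c_2\ge\zs$\\
$(2,-1)$&$(11,6,2,5,1)/28$&$[9/28,11/28]$&upper, $j=1,2$&$6\vs+2s_2+5c_1+c_2\ge6\zs$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the active bounds together with $s_1\ge0$ and $q\ge0$ imply the half-space inequality (in the last row, use weights $5$ and $1$). The listed point is feasible and minimizes $\ell$ on that half-space, so it is optimal. The only other active constraints are $s_1\ge0$ and $q\ge0$. LICQ holds in all three rows, because the gradients of the active bounds in the variables other than $(s_1,q)$ are linearly independent.

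\textbf{The gain requires uniformity.} Let $x_0=0$ and $\theta_0=(1-\varepsilon,0)$. Then $\mathcal L(x_0,\theta_0)=0$, with minimizer $(\xi_\op,0,\dots,0)$. All its inputs vanish and $d\equiv0$, so \eqref{eq:theta} does not restrict $b$. The update $x_1=0$, $\theta_1=(1-\varepsilon,\varepsilon)$ is therefore admissible, and Theorem~\ref{thm:main}(a) gives
\[
\mathcal L(x_1,\theta_1)-\mathcal L(x_0,\theta_0)\ge\alpha(2/7)^2,\qquad\|\theta_1-\theta_0\|=\varepsilon .
\]
No constant $L_r$, and no gain of class $\mathcal K$, covers these transitions for all $\varepsilon$. This is so even though the estimates are bounded and LICQ holds at each of them. They approach $(1,0)$, which has no margin.

\textbf{The decrease cannot be measured by the distance.} Let $\theta_t\equiv(2,-1)$ and $x_0=1$. Problem \eqref{eq:mpc} is feasible with $\zs=\vs=1$ and all other variables zero. Update the state by the model, as Remark~\ref{rem:nominal} permits. If $x_t=1$, then $x_{t+1}=2-u_t\ge1$, while $x_{t+1}\in X(z_1,s)\subseteq\mathbb Y$. Hence $x_t\equiv1$. So $\mathcal L$ is constant at distance $17/28$ from $X_\op$, although the parameter is constant and LICQ holds. On the whole feasible set, $\|m_0\|_Q^2$ in \eqref{eq:iss} thus cannot be replaced by a positive definite function of $\dist(x_t,X_\op(\theta_t))$. Convergence to the optimal set needs further hypotheses; a related scheme is treated in \cite{Periodic} under strict contractivity and interiority assumptions.

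\section{Conclusions}
For a constant reference, the Lyapunov inequality of \cite{MB} is the sum of two elementary estimates. The descent of the optimal cost (Lemma~\ref{lem:shift}) is built into the estimator constraints and needs no qualification. The drop of the optimal RCI cost (Lemma~\ref{lem:mix}) is controlled by a Slater point, which LICQ supplies. The gain is uniform on compact sets of parameters that have a margin (Theorem~\ref{thm:main}). The first example shows that the estimator constraints do not preserve a margin by design, so a natural next step is to add one to them and to study its effect on identification.

\end{document}
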